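# Removing the performance tradeoff in hierarchical organizations using signed diffusive coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zino, Ye and Anderson observed that, in a hierarchy of diffusively coupled integrators, weights that speed up coordination slow down the response to inputs at the lowest layer. We ask whether this is caused by the hierarchy or by the positivity of the weights. We keep their graph and dynamics, bound the total absolute weight of each node by one, and allow negative weights. The breadth is fixed, and the number $F$ of lowest-layer members grows with the depth. With nonnegative weights, some unit input is followed at rate at most $1/F$. We construct signed weights that coordinate at a rate independent of $F$, and follow every lowest-layer input of total intensity between $1$ and $2$ (at most $1$ per node) at a rate of order $1/\log F$. Both orders are optimal. If the total intensity ranges up to $K$, the best worst-case rate has order $1/(\sqrt K\log F)$ for $2\le K\le F^\theta$ with fixed $\theta<1$, and order $1/\sqrt F$ for $K=F$. These gains in asymptotic rate necessarily come with large transient amplification.

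## 1. Introduction

An organization must bring its members into agreement, and it must react when someone at the bottom learns something new. Zino et al. (2026) modeled both tasks by linear consensus dynamics on a hierarchy of cliques. Using exact calculations and a perturbation argument for two layers, and numerics for three, they found that the tasks compete. Giving more weight to superiors accelerates agreement, but reduces the influence of the lowest layer.

Redesigning nonnegative weights can do much for coordination. On any connected graph, nearly uniform influence is compatible with a relaxation time of the order of the squared diameter (Olesker-Taylor and Zanetti, 2021). It can do little for the response to a single informed node, whose worst-case rate is at most inversely proportional to the number of possible sources. Bounds of this type are familiar for grounded Laplacians (Pirani and Sundaram, 2016). Negative weights can improve averaging (Xiao and Boyd, 2004) and synchronization (Nishikawa and Motter, 2010), and their effect on stability is well studied (Ahmadizadeh et al., 2017; Shi et al., 2019). To our knowledge, the best worst-case response to inputs at unknown locations has not been determined for signed weights.

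In this paper, we study this response on the hierarchy of Zino et al., without adding links, memory or gain. We address two questions. The first is whether the tradeoff survives when weights may be negative. For light input loads it does not: one choice of weights is optimal for both tasks, up to constants depending on the breadth. Its bottom-up rate is inversely proportional to the depth, whereas that of any nonnegative design is exponentially small in the depth. The second question is what happens when many members may report at once. Here the rate is limited by the square root of the largest load.

Several ingredients have classical origins. Square-root limits under an uncertain gain come from the gain margin problem of Tannenbaum (1980); see Ugrinovskii et al. (2023) and Wu et al. (2024) for their use in bounding convergence rates. Our upper bound is of this kind, with an additional logarithm that accounts for the depth. Our constructions use momentum (Polyak, 1964) and the subtraction of a predicted response (Smith, 1957). The difficulty is to realize these mechanisms on a prescribed graph, with one state per node and the correct feedback sign at every possible source.

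Our contributions are the following. First, we give a signed design that removes the tradeoff for light loads. Second, we prove matching upper and lower bounds on the bottom-up rate, for loads up to any fixed power below one of the size of the lowest layer, and for the full load. Third, we show that these improvements require transient amplification.

Section 2 describes the network and Section 3 states the problems. Section 4 contains the results, and Section 5 concludes. The two constructions are verified in the appendices.

## 2. Hierarchical network model

*Notation.* We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on the breadth $M$ and may change from line to line.

### 2.1 Hierarchical network structure

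We use the graph of Zino et al. (2026), with $L\ge2$ layers and breadth $M\ge2$. A *unit* is a clique consisting of a *leader* and $M$ *members*. Layer $1$ has one unit. Each member in a layer $\ell<L$ is joined to the leader of a separate unit in layer $\ell+1$, and is called the *supervisor* of that leader.

The members in layer $L$ form the *frontline* $\mathcal F$, of size $F=M^L$. The number $N$ of nodes satisfies $F\le N\le3F$.

### 2.2 Signed weights

**Assumption 1.** The weights $w_{ij}$ are real, vanish unless $i$ and $j$ are adjacent, and satisfy $\sum_{j\ne i}|w_{ij}|\le1$ for every $i$.

We call such weights *admissible*, and say that $i$ puts weight $w_{ij}$ on $j$. Their Laplacian $\Lambda$ is defined by $(\Lambda x)_i=\sum_jw_{ij}(x_i-x_j)$. It satisfies $\Lambda\mathbf 1=0$ and $\|\Lambda\|_\infty\le2$.

**Remark 1.** Self-loops do not affect $\Lambda$, so the stochastic weights of Zino et al. are admissible. In the terminology of Shi et al. (2019), $\Lambda$ is a repelling Laplacian. Consensus states remain equilibria whatever the signs.

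## 3. Dynamics and problem formulation

### 3.1 Dynamics

The states obey
$$\dot x_i=\sum_jw_{ij}(x_j-x_i)+\gamma_i(u-x_i),\tag{1}$$
where $u$ is constant, $\gamma_i\in[0,1]$ on the frontline, and $\gamma_i=0$ elsewhere. Let $\Gamma=\operatorname{diag}(\gamma)$, and call $|\gamma|=\sum_i\gamma_i$ the *load*. The error $x-u\mathbf 1$ evolves with matrix $-(\Lambda+\Gamma)$.

The *coordination rate* $r$ is the smallest real part of an eigenvalue of $\Lambda$, after one copy of $0$ is removed. The *bottom-up rate* $\rho(\gamma)$ is the smallest real part of an eigenvalue of $\Lambda+\Gamma$. When positive, these are the asymptotic rates of convergence to consensus and to $u\mathbf 1$, respectively.

The weights are chosen before the input is known. For $1\le K\le F$, we therefore set
$$\rho_K=\min_{1\le|\gamma|\le K}\rho(\gamma).\tag{2}$$
This minimum includes a unit input at any single frontline node, as considered by Zino et al. The following standard bound is our benchmark.

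**Proposition 1.** If all weights are nonnegative, then $\rho(e_i)\le1/F$ for some $i\in\mathcal F$. Hence $\rho_K\le1/F$ for every $K$.

*Proof.* The matrix $-\Lambda$ generates a Markov chain $Z_t$. Let $\pi$ be a stationary distribution, choose $i\in\mathcal F$ with $\pi_i\le1/F$, and take $\gamma=e_i$. The Feynman–Kac formula and Jensen's inequality give
$$\pi^\top e^{-(\Lambda+\Gamma)t}\mathbf 1=\mathbb E_\pi\exp\Big(-\int_0^t1_{\{Z_s=i\}}\,ds\Big)\ge e^{-\pi_it}.$$
Thus $\rho(e_i)\le\pi_i$. ∎

### 3.2 Problem formulation

**Example 1 (Motivating example).** Suppose that two members respond to their leader's state $x$ through the same transfer function $T$. Their states are $Tx+d_1$ and $Tx+d_2$, where $d_1$ and $d_2$ carry news from below. With positive weights, the leader hears the news together with an echo of its own state. With weights $w$ and $-w$, it hears only $w(d_1-d_2)$.

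Removing the echo lets news travel upward without altering the downward dynamics. However, news from the second member now has the wrong sign, and pushes the leader away from the input. To correct this, we need two subhierarchies that have identical echoes but transmit news with opposite signs. Lemma A.1 provides them.

We consider two problems, with $M$ fixed and $L$ arbitrary.

**Problem 1 (Light load).** Decide whether one choice of admissible weights can maximize both $r$ and $\rho_2$, up to constant factors.

**Problem 2 (Heavy load).** Determine the order of $\rho_K^*$, the maximum of $\rho_K$ over admissible weights.

## 4. Results

### 4.1 Problem I: Light load

We begin with a bound valid for all weights. Let $P$ be the diagonal projection onto the frontline. For $k\in\mathbb C$, let $\phi(k)$ be the largest real part of an eigenvalue of $-\Lambda-(k/F)P$.

**Proposition 2.** Let $2\le K\le F$, $R\ge40K$ and $b>0$. If $\phi(k)\le b$ on $|k|=R$, then
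$$\rho_K\le\frac{5b}{\sqrt K\log(R/K)}.\tag{3}$$
In particular, all admissible weights satisfy
$$\rho_K\le\frac{210}{\sqrt K\log(40F/K)}.\tag{4}$$

*Proof.* We may assume $\rho_K>0$. The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini, 1968). Applying this to $\exp(-\Lambda-kP/F)$ shows that the continuous function $\phi$ is subharmonic. Since $\Lambda\mathbf 1=0$, we have $\phi(0)\ge0$. The input with $\gamma_i=k/F$ on $\mathcal F$ has load $k$, so $\phi\le-\rho_K$ on $[1,K]$.

Consider the Green function
$$g(k)=\log\big|w+\sqrt{w^2-1}\big|,\qquad w=\frac{2k-K-1}{K-1},$$
with the branch for which $g\ge0$. It is continuous, vanishes on $[1,K]$, and is harmonic elsewhere. On $|k|=R$ it satisfies $g\ge\log|w|\ge\log(R/K)$. The maximum principle on $\{|k|<R\}\setminus[1,K]$ yields
$$\rho_K\le\phi(0)+\rho_K\le(b+\rho_K)\frac{g(0)}{\log(R/K)}.$$
For $K\ge2$,
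$$g(0)=\log\frac{\sqrt K+1}{\sqrt K-1}\le\frac{5}{2\sqrt K}<\frac{\log40}{2}.$$
The term in $\rho_K$ on the right can therefore be absorbed on the left, which gives (3). For (4), take $R=40F$ and $b=42$, using $\|\Lambda\|_\infty\le2$. ∎

The next proposition is our main construction.

**Proposition 3.** Let $L\ge2$ and $1\le K\le F$.

1. There are admissible weights with $r\ge c$ and $\rho_K\ge c/(LK)$.
2. There are admissible weights with $\min\{r,\rho_K\}\ge c/(L\sqrt K)$.

*Proof.* See Appendix A. ∎

Together, these propositions solve Problem 1.

**Theorem 4.** All admissible weights satisfy $r\le2$ and $\rho_2\le C/L$. For every $L\ge2$, there are admissible weights that satisfy both
$$r\ge c\qquad\text{and}\qquad\rho_2\ge c/L.$$

*Proof.* The upper bounds follow from $\|\Lambda\|_\infty\le2$ and from (4), since $\log F=L\log M$. The weights are those of Proposition 3(1) with $K=2$. ∎

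Under these weights, a unit input at any frontline node is followed at rate at least $c/L$. By Proposition 1, nonnegative weights cannot guarantee more than $M^{-L}$, even if coordination is disregarded.

The improvement has a cost. Define the *amplification* $A=\sup_{t\ge0}\|e^{-\Lambda t}\|_\infty$, which equals $1$ for nonnegative weights.

**Corollary 5.** All admissible weights satisfy $A\ge F\rho_2/80$.

*Proof.* If $A$ is finite, variation of constants and Grönwall's inequality give
$$\|e^{-(\Lambda+kP/F)t}\|_\infty\le Ae^{A|k|t/F}.$$
Thus $\phi(k)\le A|k|/F$. Apply (3) with $K=2$, $R=80$ and $b=80A/F$. ∎

Any design that beats the benchmark $1/F$ by a large factor must therefore amplify some initial state by a comparable factor.

### 4.2 Problem II: Heavy load

When the whole frontline may report, a different construction removes the factor $L$ from Proposition 3(2).

**Proposition 6.** For every $L\ge2$, there are admissible weights with $\min\{r,\rho_F\}\ge c/\sqrt F$. They depend only on the layers and roles (leader or member) of the two nodes.

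*Proof.* See Appendix B. ∎

**Theorem 7.** Fix $\theta\in(0,1)$. For $2\le K\le F^\theta$,
$$\frac{c}{L\sqrt K}\le\rho_K^*\le\frac{C}{(1-\theta)L\sqrt K}.$$
For the full load,
$$\frac{c}{\sqrt F}\le\rho_F^*\le\frac{C}{\sqrt F}.$$
The same bounds hold if one maximizes $\min\{r,\rho_K\}$ instead of $\rho_K$.

*Proof.* The lower bounds are Propositions 3(2) and 6. The upper bounds follow from (4), because $\log(40F/K)\ge(1-\theta)L\log M$ when $K\le F^\theta$. ∎

For $F^\theta<K<F$, the same propositions determine $\rho_K^*$ within a factor $CL$.

The proof of (4) uses weak inputs spread over the whole frontline. The square-root dependence on $K$ persists, up to logarithmic factors, if every node either reports with unit intensity or stays silent.

**Proposition 8.** Let $K\le F$ be a positive integer and $\mu>0$. Suppose that admissible weights satisfy $r\ge\mu$, and $\rho(\gamma)\ge\mu$ for all $\gamma\in\{0,1\}^{\mathcal F}$ with $1\le|\gamma|\le K$. Then $\mu\le C\sqrt{(\log N)/K}$.

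*Proof.* Since $\mu\le2$, we may assume $2^K\ge N$. We use the following result of Buhrman et al. (1999); see also de Wolf (2008). If $2^{-K}\le\varepsilon\le1/3$, a real polynomial that is within $\varepsilon$ of the OR function on $\{0,1\}^K$ has degree at least $c\sqrt{K\log(1/\varepsilon)}$.

For $w\in\mathbb C$ with $x=\operatorname{Re}w\ge0$ and $t=|w|^2\le1/4$, we have
$$|1-w+w^2|^2=1-t+t^2-2x(1+t)+4x^2\le1-x\big(2-\tfrac{13}4x+2x^2\big)\le1-\tfrac34x.$$
Hence $p(\lambda)=1-\lambda/6+\lambda^2/36$ satisfies $|p(\lambda)|\le e^{-\mu/16}$ whenever $|\lambda|\le3$ and $\operatorname{Re}\lambda\ge\mu$.

Restrict $\gamma$ to $K$ fixed frontline nodes, and let $m=\lceil32(\log N)/\mu\rceil$. The polynomial $1-\operatorname{tr}\big[p(\Lambda+\Gamma)^m\big]$ has degree at most $2m$ in $\gamma$. It approximates OR within $Ne^{-m\mu/16}\le1/N$. Thus $2m\ge c\sqrt{K\log N}$, which gives the claim. ∎

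## 5. Conclusion

The hierarchical graph does not by itself force a choice between fast coordination and fast bottom-up response. With signed weights and light loads, both rates can have optimal order at once. Two limits remain: the response slows with the square root of the load to be tolerated, and a fast response requires large amplification.

Our results concern asymptotic rates. The constants are not optimized, and the design of Appendix A relies on exact cancellations, so we claim no robustness to errors in the weights. We have not determined the exact order of $\rho_K^*$ when $K=F^{1-o(1)}$ and $K=o(F)$. Nor have we shown that the rate $1/L$ is optimal if the only inputs allowed are single nodes of intensity exactly one.

## Appendix A. Proof of Proposition 3

For $L\le3$, put weight $1/(M+1)$ on every edge. Then $r$ and $\rho_F$ are positive, which suffices because $c$ may depend on $M$. Assume from now on that $L\ge4$.

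We construct weights with absolute row sums at most $2M$, for intensities $\gamma_i\in[0,2M]$ and loads in $[2M,2MK]$. Dividing $\Lambda+\Gamma$ by $2M$ then gives the proposition. Unspecified weights are zero. We locate the eigenvalues $s$ of $-(\Lambda+\Gamma)$ by eliminating variables from $(sI+\Lambda+\Gamma)x=0$.

### A.1 Two branches with the same echo

A *branch* consists of a member $m$ of layer $L-2$ and all nodes below it. The node $m$ puts weight $1$ on its leader $v$, and no other weight leaves the branch. Eliminating the branch gives $x_m=T_\gamma(s)x_v$.

**Lemma A.1.** There are two weightings of a branch, called positive and negative, that depend only on $M$ and have absolute row sums at most $2$, with the following properties for $\operatorname{Re}s\ge-1/4$.

1. Given $x_v$, the branch equations have a unique solution.
2. Both weightings have the same function $T_0(s)$.
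3. With sums taken over the frontline of the branch, and $\pm$ its sign,
$$|T_0(s)-T_\gamma(s)|\le C\sum_i\gamma_i,\qquad\pm\big(T_0(0)-T_\gamma(0)\big)\ge c\sum_i\gamma_i.$$

*Proof.* Let $\nu>0$ be small. For a *type* $\tau\in\{-1,0,1\}$, define $q_\tau(z)=z^2-\tau\nu z+\nu^2/2$ and
$$a_1=\frac1{q_\tau(1)},\quad a_2=\frac{q_\tau(1)}{1-\tau\nu},\quad a_3=1-\tau\nu,\quad b_1=\frac{\nu^2(\frac12-\tau^2)}{a_2},\quad b_2=-\frac{\nu^2}{2a_3}.$$
A member of layer $L-1$ of type $\tau$ puts weight $a_1$ on its own leader and $b_1$ on the leader it supervises. The latter puts weight $a_2$ on its supervisor and $b_2/M$ on each of its members. These frontline members put weight $a_3$ on their leader.

Without inputs, the frontline members of a unit respond identically. With $z=s+1$, the equations for these three levels have matrix
$$\begin{bmatrix}z+\tau\nu&-b_1&0\\-a_2&z&-b_2\\0&-a_3&z-\tau\nu\end{bmatrix}.$$
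Here we used $a_2+b_2=1$ and $a_1+b_1=1+\tau\nu$, the latter because $\tau^3=\tau$. The lower right $2\times2$ minor is $q_\tau(z)$, and the determinant is $z^3+(\tau-\tau^3)\nu^3=z^3$. The member therefore responds to its leader through
$$H_\tau=\frac{q_\tau(z)}{q_\tau(1)\,z^3}.$$
Since $q_1+q_{-1}=2q_0$,
$$H_0=pH_1+(1-p)H_{-1},\qquad p=\frac{q_1(1)}{2q_0(1)}\in(0,1).\tag{A.1}$$

Let $l$ be the leader supervised by $m$. The node $m$ puts weight $\nu$ on $l$. The node $l$ puts weight $1$ on $m$ and $\nu p_j$ on its $j$th member, where the types and shares $p_j$ are as follows.

- In the negative branch, all members have type $0$ and $p_j=1/M$.
- In the positive branch, one member has type $1$ and $p_j=p$. The others have type $-1$ and $p_j=(1-p)/(M-1)$.

Let $\Lambda_{\rm b}$ and $\Gamma_{\rm b}$ be the principal submatrices of $\Lambda$ and $\Gamma$ on the branch. As $\nu\to0$, $\Lambda_{\rm b}$ tends to a triangular matrix with unit diagonal. The matrix $\Gamma_{\rm b}$ ranges over a compact set of nonnegative diagonal matrices. We can thus fix $\nu=\nu(M)$ so that the row sum bound holds and every principal submatrix of $\Lambda_{\rm b}+\Gamma_{\rm b}$ has its spectrum in $\operatorname{Re}\lambda\ge1/2$. Then $X_\gamma(s)=(sI+\Lambda_{\rm b}+\Gamma_{\rm b})^{-1}$ exists and is uniformly bounded for $\operatorname{Re}s\ge-1/4$. This proves (1).

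By (A.1), when $\gamma=0$ both branches reduce to
$$(z+\nu)x_m=x_v+\nu x_l,\qquad(z+\nu-\nu H_0)x_l=x_m.$$
This proves (2).

Finally, $T_\gamma=[X_\gamma]_{mm}$, and the resolvent identity gives
$$T_0-T_\gamma=\sum_i\gamma_i[X_0]_{mi}[X_\gamma]_{im}.$$
The first bound in (3) follows.

The nonzero weights in the branch form a tree. By the cofactor formula, $[X_\gamma(0)]_{ij}$ is the product of the weights along the path from $i$ to $j$, times a ratio of principal minors. These minors are positive by the choice of $\nu$. For a frontline node $i$, the product from $i$ to $m$ is $a_3a_2a_1>0$. The product from $m$ to $i$ is $\nu^2p_jb_1b_2/M$, which is positive for $\tau=\pm1$ and negative for $\tau=0$. Each coefficient $[X_0(0)]_{mi}[X_\gamma(0)]_{im}$ therefore has the sign of the branch. By compactness it is bounded away from zero, which proves the second bound. ∎

### A.2 The upper layers

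Set $\kappa_j=1$ for $j<M$ and $\kappa_M=1-M$, so that $\sum_j\kappa_j=0$. For a leader $v$ in layer $2$, set $\theta_v=1$. For a leader $v$ in layers $3,\dots,L-2$ whose supervisor is the $j$th member of a unit, set $\theta_v=1/\kappa_j$.

With parameters $\varepsilon,\zeta\in(0,1]$ and $\eta\in[0,1]$, the remaining weights are as follows.

- The $j$th member of each unit in layer $L-2$ heads a branch with the sign of $\kappa_j$.
- A leader $v$ in layers $2,\dots,L-2$ puts weight $1$ on its supervisor and $\theta_v\kappa_j$ on its $j$th member. In layer $L-2$, the weights on members are multiplied by $\varepsilon$.
- A member in layers $2,\dots,L-3$ puts weight $1$ on its own leader and $1$ on the leader it supervises.
- A top member puts weight $1$ on the leader it supervises, $(1+\eta)/M$ on each other top member, and $-\eta$ on the top leader.
- The top leader puts weight $\zeta/M$ on each top member.

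All absolute row sums are at most $2M$. Let $x_0$ be the state of the top leader and $\bar x$ the mean of the top members. Each top member behaves as if it put weight $1$ on a leader with state
$$\xi=(1+\eta)\bar x-\eta x_0.$$

### A.3 Reduction to a scalar equation

For now, treat $\xi$ as given and omit the equation of the top leader. Put $D(s)=s^2+3s+1$ and $\sigma=1/(6L)$, and work in the half-plane $\operatorname{Re}s\ge-\sigma$. The roots of $D$ are real and less than $-1/4$. Hence $|D(s)|\ge D(-\sigma)\ge1-1/(2L)$, and
$$|D|^{-k}\le4\quad(0\le k\le2L),\qquad|(s+2)/D|\le C.\tag{A.2}$$

For a leader $v$ in layers $2,\dots,L-2$, let $y_v=\sum_j\kappa_jx_{v,j}$, where $x_{v,j}$ are the states of its members. In layer $L-2$, multiply this sum by $\varepsilon$. Let $m$ be the supervisor of $v$, and $v^+$ the leader of the unit of $m$. If $m$ is a top member, read $x_{v^+}$ as $\xi$. The equations at $v$ and $m$ are
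$$(s+1)x_v=x_m+\theta_vy_v,\qquad(s+2)x_m=x_{v^+}+x_v.$$
Their solution is
$$x_v=\frac{x_{v^+}+(s+2)\theta_vy_v}{D},\qquad x_m=\frac{(s+1)x_{v^+}+\theta_vy_v}{D}.\tag{A.3}$$

Let $a$ be a leader in layers $2,\dots,L-3$, and insert (A.3) into $y_a$. The terms in $x_a$ cancel because $\sum_j\kappa_j=0$. Since $\kappa_j\theta_v=1$, we are left with
$$y_a=D^{-1}\sum_{v:\,v^+=a}y_v.\tag{A.4}$$
As $D(0)=1$, news moves up one layer with unit static gain.

Let $\mathcal U$ be the set of leaders in layer $L-2$. For $v\in\mathcal U$, Lemma A.1(2) gives
$$y_v=-\varepsilon\psi_vx_v,\qquad\psi_v=\sum_j\kappa_j(T_0-T_{\gamma,j}),$$
where $T_{\gamma,j}$ belongs to the $j$th branch under $v$. By Lemma A.1(3) and the choice of signs,
$$\sum_{v\in\mathcal U}|\psi_v(s)|\le C|\gamma|,\qquad\psi_v(0)\ge0,\qquad\sum_{v\in\mathcal U}\psi_v(0)\ge c|\gamma|.\tag{A.5}$$

Put $n=L-3$. Iterating (A.4) upward and (A.3) downward gives
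$$(I+Q)x_{\mathcal U}=D^{-n}\xi\mathbf 1,\qquad Q_{vv'}=\varepsilon(s+2)\psi_{v'}\sum_a\theta_aD^{-2h(a)-1}.$$
The sum runs over the leaders $a$ in layers $2,\dots,L-2$ that are equal to or above both $v$ and $v'$, and $h(a)$ is $L-2$ minus the layer of $a$. By (A.2) and (A.5), $\|Q\|_\infty\le C\varepsilon LK$. Take
$$\varepsilon=\frac{c_2}{LK},$$
with $c_2=c_2(M)$ small enough that $\|Q\|_\infty\le1/3$.

Now $\xi$ determines $x_{\mathcal U}$, and hence every state other than $x_0$. The square system with $\xi$ given thus has a determinant $\Delta(s)$ that does not vanish in the half-plane. Averaging (A.3) over the top members gives
$$\bar x=\frac{s+1-\varepsilon\Psi}{D}\,\xi,\qquad\Psi=\frac{\psi^\top(I+Q)^{-1}\mathbf 1}{MD^{2n-1}}.$$
Since $\|(I+Q)^{-1}\mathbf 1-\mathbf 1\|_\infty\le1/2$, we have
$$|\Psi(s)|\le C|\gamma|,\qquad\Psi(0)\ge c|\gamma|,\tag{A.6}$$
with constants that remain valid when $c_2$ is decreased.

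We restore the definition of $\xi$ and the equation $(s+\zeta)x_0=\zeta\bar x$. Taking a Schur complement gives $\det(sI+\Lambda+\Gamma)=\Delta\chi/D$, where
$$\chi(s)=s\big[(s+\zeta)(s+2)-\eta(s+1)\big]+\varepsilon\big[(1+\eta)s+\zeta\big]\Psi(s).\tag{A.7}$$
The eigenvalues in $\operatorname{Re}s\ge-\sigma$ are therefore the zeros of $\chi$, counted with multiplicity. When $\gamma=0$, both $Q$ and $\Psi$ vanish, and this conclusion holds throughout $\operatorname{Re}s\ge-1/4$.

### A.4 Location of the zeros

**Lemma A.2.** Let $G$ be holomorphic on $\operatorname{Re}s>-\sigma$ and real on the real axis, with $g=G(0)>0$ and $|G|\le C_0g$. Put $c_1=1/(8C_0(C_0+2))$. If $0<\delta\le\omega\le c_1\sigma$ and $g\le\omega$, then every zero of
$$s(s+\delta)+(s+\omega)G(s)$$
satisfies $\operatorname{Re}s\le-\min\{\delta/2,\ g\omega/(4\delta)\}$.

*Proof.* Let $s$ be a zero with $\operatorname{Re}s>-\delta/2$. Then
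$$|s|^2\le|s||s+\delta|\le C_0\omega(|s|+\omega),$$
so $|s|\le(C_0+1)\omega$. On the disc of this radius, Cauchy's estimate gives $|G'|\le2C_0g/\sigma$. Hence $|G-g|\le g/4$ and $|(s+\omega)G'|\le g/4$ there.

It follows that $\Phi=(s+\omega)G$ has $\operatorname{Re}\Phi'>0$ on the disc. Integrating vertically from the real axis shows that $\operatorname{Im}\Phi(s)$ has the sign of $\operatorname{Im}s$. So does $\operatorname{Im}[s(s+\delta)]=(2\operatorname{Re}s+\delta)\operatorname{Im}s$. Thus $s$ is real. Then $s+\omega\ge\omega/2$ and $G(s)\ge g/2$, so $0\ge\delta s+g\omega/4$. ∎

We apply the lemma to
$$G=\frac{\varepsilon(1+\eta)\Psi}{s+\delta'},\qquad\delta'\in[1,3].$$
By (A.6), $|G|\le C_0G(0)$ with $C_0=C_0(M)$, and $c\varepsilon\le G(0)\le C\varepsilon K$. This fixes $c_1$. We then decrease $c_2$ so that $g=G(0)\le c_1\sigma/2$.

*Part (1).* Take $\eta=0$, $\zeta=1$ and $\delta'=2$, so that $\chi=(s+1)(s+2)(s+G)$. When $\gamma=0$, this gives $r\ge1/4$. With inputs, apply Lemma A.2 with $\delta=\omega=c_1\sigma$ to $(s+\omega)(s+G)$. We obtain $\rho(\gamma)\ge g/4\ge c/(LK)$.

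*Part (2).* Take
$$\zeta=c_1\sigma,\qquad\delta=\frac{\zeta}{2\sqrt K},\qquad\eta=\frac{(\zeta-\delta)(2-\delta)}{1-\delta}\in(0,3\zeta].$$
The first bracket in (A.7) equals $(s+\delta)(s+\delta')$, where $\delta'=2+\zeta-\eta-\delta\in[1,3]$. With $\omega=\zeta/(1+\eta)\in[\zeta/2,\zeta]$,
$$\chi=(s+\delta')\big[s(s+\delta)+(s+\omega)G\big].$$
When $\gamma=0$, this gives $r=\delta\ge c/(L\sqrt K)$. With inputs, Lemma A.2 gives
$$\rho(\gamma)\ge\min\Big\{\frac\delta2,\ \frac{g\sqrt K}{4}\Big\}\ge\frac{c}{L\sqrt K}.\qquad∎$$

## Appendix B. Proof of Proposition 6

We choose weights for which the members behave as damped masses joined by springs. The absolute row sums will be at most $7$, and the estimates will hold for all nonnegative frontline intensities with $|\gamma|\ge1$. Division by $7$ then proves the proposition.

Let $\delta=1/(2\sqrt F)\le1/4$. Give a leader $v$ in layer $\ell$ the mass $m_v=(2/3)^\ell$. Put $\alpha_v=1/(2M)$, except that $\alpha_v=0$ for the top leader. For a vector $x$ indexed by members, let $\bar x_v$ be its mean on the unit of $v$, and define
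$$(Bx)_v=(1+\alpha_v)\bar x_v-\alpha_vx_{p(v)},$$
where $p(v)$ is the supervisor of $v$.

Give member $j$ the mass $m_j=(1-\delta)^{-1}\sum_vm_vB_{vj}$. The members of the unit of $v$ have equal masses, and
$$\tfrac23m_v\le Mm_j\le\tfrac53m_v.\tag{B.1}$$
All inner products and adjoints below are weighted by these masses. Thus $B\mathbf 1=\mathbf 1$ and $B^*\mathbf 1=(1-\delta)\mathbf 1$. Let $\Pi$ be the orthogonal projection that subtracts from each member the mean of its unit. Listing leaders first, set
$$\Lambda=\begin{bmatrix}I&-B\\B^*&(\delta-1)I+4\Pi\end{bmatrix}.$$
The rows sum to zero, and the off-diagonal entries are supported on edges. By (B.1), their absolute sums are at most $7$.

For $s\ne-1$, eliminating the leaders shows that $\det(sI+\Lambda+\Gamma)$ is a power of $s+1$ times the determinant of
$$s^2I+s(\delta I+4\Pi+\Gamma)+S+\Gamma,\qquad S=B^*B-(1-\delta)I+4\Pi,\tag{B.2}$$
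where $\Gamma$ is now restricted to the members.

Let $V_v=M^{-1}\sum_j|x_j-\bar x_v|^2$, with the sum over the members of the unit of $v$. Using $(1-\delta)\|x\|^2=\sum_{v,j}m_vB_{vj}|x_j|^2$ and then (B.1), we find
$$\begin{aligned}\langle x,Sx\rangle&=\sum_vm_v(1+\alpha_v)\big(\alpha_v|\bar x_v-x_{p(v)}|^2-V_v\big)+4\|\Pi x\|^2\\&\ge\sum_v\alpha_vm_v|\bar x_v-x_{p(v)}|^2+2\|\Pi x\|^2.\end{aligned}\tag{B.3}$$
In layer $\ell$, each difference $|x_j-\bar x_v|$ or $|\bar x_v-x_{p(v)}|$ is therefore at most $C(3/2)^{\ell/2}\langle x,Sx\rangle^{1/2}$. Summing along paths to the top gives, for all members $i$ and $j$,
$$|x_i-x_j|^2\le C(3/2)^L\langle x,Sx\rangle.$$
The total mass is at most $C(2/3)^LF$, because $2M/3>1$. If $|\gamma|\ge1$, then also $\langle x,\Gamma x\rangle\ge c(2/3)^L\min_{i\in\mathcal F}|x_i|^2$. Consequently,
$$\langle x,(S+\Gamma)x\rangle\ge\frac cF\|x\|^2\tag{B.4}$$
holds if $|\gamma|\ge1$, and also if $\gamma=0$ and $x\perp\mathbf 1$.

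When $\gamma=0$, the self-adjoint matrices $S$ and $\Pi$ both annihilate $\mathbf 1$. The matrix (B.2) then splits into the scalar $s(s+\delta)$ and its restriction to $\mathbf 1^\perp$. In both cases it remains to consider a unit null vector $x$ of (B.2) for which (B.4) holds. Taking the inner product with $x$ gives
$$s^2+bs+k=0,\qquad k=\langle x,(S+\Gamma)x\rangle\ge c/F,\qquad\delta\le b\le\delta+2k,$$
where the last inequality uses (B.3). A nonreal root has real part $-b/2\le-\delta/2$. A real root satisfies
$$s\le-\frac kb\le-\frac{k}{\delta+2k}\le-\frac{c}{\sqrt F}.$$
Hence $\min\{r,\rho_F\}\ge c/\sqrt F$. ∎
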